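# Characterizing hidden monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate losses and preconditioning solve a non-monotone variational inequality (VI) when a change of variables makes it strongly monotone. Outside scalar minimization, it has not been known which problems admit such a change of variables. We characterize them in three results. (1) A generic smooth problem with at least five parameters is hidden strongly monotone if and only if it has exactly one solution and its Jacobian there is positive definite. (2) If the problem has at least six parameters, equals weight decay outside a ball, and is generic inside it, then a globally well-conditioned hidden structure exists under exactly one more condition, the vanishing of an invariant in $\mathbb Z/2$. (3) For problems equal to weight decay outside a ball, in every dimension and without genericity, hidden strong monotonicity is equivalent to the global convergence of some preconditioned gradient flow to such a solution. The proof uses the rotational part of the operator to build the change of variables, and the first result is false for gradient fields.

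## 1 Introduction

Min-max training, temporal difference learning and performative prediction all ask for a zero of a field $V:\mathbb R^d\to\mathbb R^d$ that is not the gradient of a loss. These VIs are rarely monotone in the parameters, and gradient methods can cycle on them. One route to global guarantees is *hidden monotone structure*, a factorization

$$V(\theta)=Dg(\theta)^\top F(g(\theta)), \tag{1}$$

in which $g$ has a convex image and $F$ is strongly monotone. Given $g$, one can precondition with its Jacobian (Mladenovic et al., 2022; Sakos et al., 2023) or descend a sequence of surrogate losses (D'Orazio et al., 2025).

These works take (1) as a hypothesis, so their reach depends on which fields satisfy it. The requirement looks strong, since it asks for one global coordinate system in which an inequality holds between every pair of points. When $g$ is a diffeomorphism, it has two immediate consequences: the solution is unique, and the Jacobian of $V$ at the solution has a positive definite symmetric part. We prove that for generic fields these two conditions are also sufficient.

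Our contributions are the following:

- **A characterization of hidden strong monotonicity.** The two conditions suffice whenever $d\ge4$ and $V$ is nowhere integrable, a pointwise property that is generic for $d\geq5$ (Theorem 3.3). For a generic min-max problem, they say that there is one critical point and that it is a strict local Nash equilibrium.
- **Hidden structure almost everywhere.** A generic problem with several solutions is hidden strongly monotone on an open set of full measure, with any chosen strict solution as the target (Corollary 3.5).
- **A one-bit obstruction to good conditioning.** For generic problems equal to weight decay outside a ball, we determine when the global assumptions of D'Orazio et al. can be met (Theorem 3.7).
- **A converse for preconditioning methods.** For all problems equal to weight decay outside a ball, hidden strong monotonicity is necessary as well as sufficient for a preconditioned flow to converge globally to a strict solution (Theorem 4.2).

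## 2 Background and Related Work

**Notation.** All fields and diffeomorphisms are $C^\infty$, and norms are Euclidean. The *pullback* of a field $V$ by a map $\varphi$ is $\varphi^*V=D\varphi^\top (V\circ\varphi)$. Thus (1) reads $V=g^*F$, and $(\varphi\circ\psi)^*=\psi^*\varphi^*$. A zero $\theta_*$ of $V$ is *strict* if $DV(\theta_*)+DV(\theta_*)^\top\succ0$. Pullback by a diffeomorphism preserves strictness, because at a zero it changes the Jacobian by a congruence.

**Definition 2.1 (hidden structure).** Let $V$ be a field on an open set $\Theta\subseteq\mathbb R^d$. A *hidden structure* for $V$ consists of a diffeomorphism $g$ from $\Theta$ onto an open convex set $\mathcal Z\subseteq\mathbb R^d$, and a field $F$ on $\mathcal Z$ with a zero $z_*$, such that $V=g^*F$ and, for some $\mu>0$,

$$\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2\qquad\text{for all }z,z'\in\mathcal Z.$$

It is *round* if $\mathcal Z$ is $\mathbb R^d$ or a ball centred at $z_*$. It is *well-conditioned* if $\Theta=\mathcal Z=\mathbb R^d$ and $DF$, $Dg$, $(Dg)^{-1}$ and $D^2g$ are bounded.

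A well-conditioned structure satisfies Assumption 3.1 of D'Orazio et al. and the singular value bounds of Sakos et al. In a round structure $F$ may be only locally Lipschitz, which still suffices for global convergence (Proposition 4.1).

**Hidden monotone problems.** Vlatakis-Gkaragkounis et al. (2021) studied gradient descent-ascent in hidden convex-concave games. Mladenovic et al. (2022) and Sakos et al. (2023) obtained convergence by preconditioning with $(Dg^\top Dg)^\dagger$. D'Orazio et al. (2025) reduced the problem to approximate minimization of the surrogates

$$\ell_t(\theta)=\tfrac12\|g(\theta)-g(\theta_t)+\eta F(g(\theta_t))\|^2.$$

They proved linear convergence for small $\alpha$ under the *$\alpha$-descent condition* $\ell_t(\theta_{t+1})-\inf\ell_t\le\alpha^2(\ell_t(\theta_t)-\inf\ell_t)$. As in their formulation, we let $g$ couple all the parameters.

**The scalar case.** For gradient fields, hidden monotonicity is hidden convexity (Fatkhullin et al., 2023). The closest result to ours is due to Boumal et al. (2026). They show that a smooth Polyak–Łojasiewicz function with a unique critical point becomes a convex quadratic after a diffeomorphism. Sontag (2026) treats weaker gradient dominance conditions. These arguments follow the gradient flow of a potential. Here there is no potential, and the flow of $-V$ need not converge.

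**Normal forms of dynamical systems.** Grüne et al. (1999) and Kvalheim and Sontag (2025) linearize flows that are already asymptotically stable. They transform the field as a velocity, which preserves cycles. In (1) the field transforms as a differential one-form, so a change of variables also changes the metric and can remove cycles. The spiral example of Tsitsiklis and Van Roy (1997) shows a related effect, in which a parameterization destabilizes a monotone problem.

**Techniques.** The use of non-integrability to move transversally to a field of hyperplanes goes back to Carathéodory (1909). Lemma A.2 adapts the spirals of Nash (1954) and belongs to the tradition of convex integration (Gromov, 1986; McDuff, 1987). The rescaling in Lemma A.1 is a non-potential analogue of convexifying a function by an increasing transformation (Fenchel, 1953). The necessity part of Theorem 3.7 uses the pseudo-isotopy theorem of Cerf (1970).

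## 3 Characterization of hidden monotone structure

The *curl* of $V$ at a point is the skew form

$$C_V(e,f)=\langle DVe,f\rangle-\langle DVf,e\rangle.$$

We call $V$ *non-integrable at $\theta$* if $V(\theta)\ne0$ and $C_V(e,f)\ne0$ for some $e,f\perp V(\theta)$. In the language of forms, $\omega\wedge d\omega\neq0$ for $\omega=\langle V,d\theta\rangle$. We call $V$ *nowhere integrable* if this holds at every point that is not a zero.

We have $C_{\varphi^*V}(e,f)=C_V(D\varphi\, e,D\varphi\, f)$, and $C_{aV}=aC_V$ on $V^\perp$ for a scalar function $a$. Hence non-integrability is preserved by diffeomorphisms and by multiplication by positive functions. It holds at every point where $V\neq0$ and $DV-DV^\top$ has rank at least four.

### 3.1 The generic case

**Assumption 3.1.** $d\ge4$, and $V:\mathbb R^d\to\mathbb R^d$ is nowhere integrable.

Almost every affine perturbation enforces this assumption when $d\ge5$, as the next proposition shows with $\chi=1$.

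**Proposition 3.2.** *Let $d\ge5$, let $V$ be any field, and let $\chi$ be a smooth function. For almost every $(a,A)\in\mathbb R^d\times\mathbb R^{d\times d}$, the field $V(\theta)+\chi(\theta)(a+A\theta)$ is nowhere integrable and has isolated zeros on $\{\chi>0\}$.*

Our main result needs no growth condition and no inequality away from the solution.

**Theorem 3.3.** *Under Assumption 3.1, $V$ has a hidden structure if and only if it has exactly one zero and that zero is strict. The structure can then be chosen round.*

The proof has two parts. Where $V$ is non-integrable, a small, rapidly turning spiral changes the line integral of $V$ by an amount of order one. We use such spirals to find coordinates in which $\langle V(x),x\rangle\ge c\|x\|^2$. A rescaling along rays then turns this one-point inequality into strong monotonicity.

**Corollary 3.4 (min-max).** *Let $f(x,y)$ be smooth on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $\operatorname{rank}\nabla^2_{xy}f\ge2$ everywhere. Then $V=(\nabla_xf,-\nabla_yf)$ has a hidden structure if and only if $f$ has exactly one critical point, and $\nabla^2_{xx}f\succ0$ and $\nabla^2_{yy}f\prec0$ there. If $d_1,d_2\ge4$, then for any smooth $f$ the rank condition holds for $f+\langle x,By\rangle$ for almost every matrix $B$.*

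Other solutions can be excluded by removing a set of measure zero.

**Corollary 3.5.** *Let Assumption 3.1 hold, let the zeros of $V$ be isolated, and let $\theta_*$ be any strict zero. Then $V$ has a round hidden structure on an open set $\Theta\ni\theta_*$ whose complement is a countable union of half-lines.*

**Failure in scalar minimization.** Non-integrability cannot be dropped. Consider the classical example (Rosenholtz and Smylie, 1985)

$$f(\theta)=\theta_1^3+e^{3\theta_2}-3\theta_1e^{\theta_2}+\sum_{i\ge3}\theta_i^2.$$

Its only critical point is $(1,0,\dots,0)$, where the Hessian is positive definite. A hidden structure for $\nabla f$ would make $f\circ g^{-1}$ convex and this point a global minimum. But $f$ is unbounded below. D'Orazio et al. showed that rotation makes a hidden structure harder to exploit. This example and Theorem 3.3 show that rotation can also make one exist.

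### 3.2 The well-conditioned case

Global bounds on $g$ and $F$ require control of $V$ at infinity. We consider problems in which only weight decay remains far from the origin.

**Assumption 3.6.** There is $R>0$ such that $V(\theta)=\theta$ for $\|\theta\|\ge R$.

Suppose such a field has exactly one zero $\theta_*$, and that it is strict. Take $r>0$ so small that $\langle V(\theta),\theta-\theta_*\rangle>0$ for $0<\|\theta-\theta_*\|\le r$, with this ball inside $\{\|\theta\|<R\}$. On the shell

$$S=\{\theta:\ \|\theta-\theta_*\|\ge r,\ \|\theta\|\le R\},$$

call a field *outward* if it has no zero and crosses each boundary sphere transversally from its inside to its outside. Both $V$ and $\theta-\theta_*$ are outward. We call $V$ *untwisted* if they are homotopic through outward fields. This does not depend on $r$.

For $d\ge4$ there are exactly two homotopy classes (Lemma A.4). The twisted class contains

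$$V(\theta)=Q(\|\theta\|)\,\theta, \tag{2}$$

where $Q(\rho)$ rotates one coordinate plane by an angle that rises smoothly from $0$ near $\rho=0$ to $2\pi$ for $\rho\geq R$.

**Theorem 3.7.** *Let $d\ge6$ and let Assumption 3.6 hold. If $V$ has a hidden structure, then it has exactly one zero, that zero is strict, and $V$ is untwisted. Conversely, if these three conditions hold and $V$ is nowhere integrable on $\{\|\theta\|<R\}$, then $V$ has a well-conditioned hidden structure.*

The non-integrability hypothesis is generic within Assumption 3.6: apply Proposition 3.2 with $\chi$ positive inside the ball and zero outside. The twist is absent from Theorem 3.3 because there it can be pushed out to infinity. Under Assumption 3.6, the field is a gradient outside the ball, which prevents this.

## 4 A Preconditioning Perspective

A *preconditioner* is a smooth field of symmetric positive definite matrices $P(\theta)$. It defines the flow

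$$\dot\theta=-P(\theta)V(\theta). \tag{3}$$

The following guarantees are those of Sakos et al. and D'Orazio et al., stated with a local Lipschitz constant.

**Proposition 4.1.** *Let $(g,F)$ be a round hidden structure on $\Theta$. With $P=(Dg^\top Dg)^{-1}$, every trajectory of (3) in $\Theta$ converges to $\theta_*=g^{-1}(z_*)$. Moreover, let $\theta_1\in\Theta$, write $z_t=g(\theta_t)$, and let $L\geq\mu$ be a Lipschitz constant of $F$ on $\{\|z-z_*\|\le\|z_1-z_*\|\}$. Then $\alpha$-descent with $\eta=\mu/L^2$ and $\alpha\le\mu/(4L)$ gives*

$$\|z_{t+1}-z_*\|\le\Big(1-\frac{\mu^2}{4L^2}\Big)\|z_t-z_*\|.$$

So a generic VI whose only zero is strict admits a preconditioner that removes all cycles. By Corollary 3.5, when there are several zeros, a preconditioner on a set of full measure sends all of that set to any chosen strict zero. Neither conclusion holds for gradient fields in general, since (3) then always decreases the loss.

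The converse needs no genericity and holds in every dimension.

**Theorem 4.2.** *Under Assumption 3.6, the following are equivalent.*

1. *$V$ has a well-conditioned hidden structure.*
2. *$V$ has a hidden structure.*
3. *$V$ has a strict zero $\theta_*$, and for some preconditioner every trajectory of (3) converges to $\theta_*$.*
4. *$V$ has a strict zero $\theta_*$, and there is a field $X$ such that $X=\theta-\theta_*$ near $\theta_*$, $\langle V,X\rangle>0$ away from $\theta_*$, and every trajectory of $\dot\theta=-X(\theta)$ converges to $\theta_*$.*

Within this class, global convergence of plain gradient flow to a strict zero therefore implies that the surrogate framework applies, for a suitable $g$. In the other direction, Theorems 3.7 and 4.2 show that for $d\ge6$ no preconditioner makes a twisted field converge from every starting point. This includes (2), although there $\|V(\theta)\|=\|\theta\|$.

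## 5 Conclusion

For generic problems in high dimension, hidden strong monotonicity amounts to uniqueness of the solution and a local condition at it. With weight decay outside a ball, one further bit decides whether a well-conditioned structure exists.

These are existence results. They give no useful bound on the condition numbers and no efficient way to compute $g$. In a game, the map $g$ may mix the parameters of different players. Theorem 3.3 does not settle generic fields with $d\le4$, and Theorem 3.7 does not cover $d\le5$. Characterizing hidden structures with one map per player also remains open.

## A Proofs

### A.1 From a one-point inequality to strong monotonicity

**Lemma A.1.** *Let $U$ be a field on $\mathbb R^d$ with a strict zero at $0$, and suppose $\langle U(x),x\rangle\ge c\|x\|^2$ for some $c>0$ and all $x$. Then $U$ has a round hidden structure. If also $U=\nabla H$ for large $\|x\|$, with $H$ positive and homogeneous of degree two, then $U$ has a well-conditioned hidden structure.*

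*Proof.* After a linear pullback, the symmetric part of $DU(0)$ is $I$.

**Step 1: normalizing the radial component.** Let $q(x)=\int_0^1\langle U(tx),x\rangle\,dt$. Then $\langle\nabla q(x),x\rangle=\langle U(x),x\rangle$, so $q$ increases to infinity along each ray. Also $q=\frac12\|x\|^2+e(x)$, where $e$ and its first two derivatives vanish at $0$.

Take a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For small $\varepsilon>0$, set

$$\varphi(x)=x\sqrt{1+2\chi(\|x\|/\varepsilon)\,e(x)/\|x\|^2}.$$

This is the identity near $0$, and it equals $\sqrt{2q(x)}\,x/\|x\|$ for $\|x\|\ge2\varepsilon$. On $\|x\|\le5\varepsilon$, the $j$-th derivative of $\chi e/\|x\|^2$ is $O(\varepsilon^{1-j})$ for $j\le2$. Hence $D\varphi=I+O(\varepsilon)$ and $D^2\varphi=O(1)$ there. It follows that $\varphi$ is a diffeomorphism of $\mathbb R^d$ preserving every ray.

Let $\psi=\varphi^{-1}$ and write $W(y)=\psi^*U(y)=y+b(y)$. For $\|y\|\le4\varepsilon$,

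$$DW=D\psi^\top DU(\psi)D\psi+\sum_iU_i(\psi)\nabla^2\psi_i=DU(0)+O(\varepsilon).$$

For $\|y\|\ge3\varepsilon$ we have $q(\psi(y))=\frac12\|y\|^2$. Since $D\psi(y)y$ is parallel to $\psi(y)$, differentiating along the ray gives $\langle W(y),y\rangle=\|y\|^2$. Fixing $\varepsilon$ small enough, we obtain

$$\langle w,DW(y)w\rangle\ge\tfrac12\|w\|^2\ \text{ if }\|y\|\le4\varepsilon,\qquad \langle b(y),y\rangle=0\ \text{ if }\|y\|\ge3\varepsilon. \tag{4}$$

**Step 2: rescaling the radius.** Let $\tau_0=\log(3\varepsilon)$ and $\tau_1=\log(4\varepsilon)$. Let $\lambda:\mathbb R\to[0,\infty)$ be smooth and zero on $(-\infty,\tau_0]$. With $\tau=\log\|y\|$, define

$$k=e^{\lambda(\tau)},\qquad \sigma=\exp\int_{-\infty}^\tau(1-e^{-\lambda}),\qquad z=y/\sigma.$$

Since $d\log\|z\|/d\tau=1/k>0$, the map $y\mapsto z$ is a diffeomorphism onto a set $\mathcal Z$ that is $\mathbb R^d$ or a ball centred at $0$. Let $F$ be the pullback of $W$ by $z\mapsto y$. Where $\|y\|\le3\varepsilon$, we have $F=W$.

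Elsewhere, put $n=y/\|y\|$. For $v=v_rn+v_\perp$ with $v_\perp\perp n$, put $w_r=kv_r$, $w_\perp=v_\perp$ and $w=w_rn+w_\perp$. The derivatives with respect to $z$ in direction $v$ are

$$\partial_v\sigma=\sigma\Big(1-\frac1k\Big)\frac{w_r}{\|z\|},\qquad\partial_vk=k\lambda'\frac{w_r}{\|z\|},\qquad\partial_vy=\sigma w.$$

The Jacobian of $z\mapsto y$ is $\sigma(I+(k-1)nn^\top)$, and $b\perp n$. So $F=\sigma^2kz+\sigma b(y)$, and

$$\frac{\langle v,DFv\rangle}{\sigma^2}=k\|v\|^2+\Big(2-\frac2k+\lambda'\Big)w_r^2+\Big(1-\frac1k\Big)w_r\frac{\langle b,w_\perp\rangle}{\|y\|}+\langle v,Db\,w\rangle.$$

Differentiating $\langle b,y\rangle=0$ gives $\langle n,Db\,w\rangle=-\langle b,w_\perp\rangle/\|y\|$. Substituting $v=w-(1-1/k)w_rn$, we get

$$\frac{\langle v,DFv\rangle}{\sigma^2}=\langle w,DWw\rangle+\Big(1-\frac1k+\lambda'\Big)w_r^2+(k-1)\|w_\perp\|^2+2\Big(1-\frac1k\Big)w_r\frac{\langle b,w_\perp\rangle}{\|y\|}.$$

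Let $m=\|b\|/\|y\|$. By Young's inequality, the last term is at least $-\frac{k-1}2\|w_\perp\|^2-2m^2\frac{k-1}{k^2}w_r^2$. Therefore

$$\frac{\langle v,DFv\rangle}{\sigma^2}\ge\langle w,DWw\rangle+\Gamma w_r^2+\frac{k-1}2\|w_\perp\|^2,\qquad\Gamma=\lambda'+\Big(1-\frac1k\Big)\Big(1-\frac{2m^2}k\Big). \tag{5}$$

**Step 3: choosing $\lambda$.** Let $M(\tau)\ge1$ be a continuous nondecreasing bound for $\|Db\|$ on the ball of radius $e^\tau$. Since $b(0)=0$, we have $m\le M$. Since $(k-1)/k^2\le\min\{\lambda,\frac14\}$, we have

$$\Gamma\ge\lambda'-2M^2\min\{\lambda,\tfrac14\}.$$

Put $\delta=1/(8M(\tau_1)^2)$, so that $\tau_0+2\delta\le\tau_1$. Choose $\lambda'$ smooth, nondecreasing, zero up to $\tau_0$, and such that

$$\lambda'(\tau)\ge2M(\tau+\delta)^2/\delta\qquad\text{for }\tau\ge\tau_0+\delta.$$

On $[\tau_0,\tau_0+\delta]$ we have $\lambda\le\delta\lambda'$, so $\Gamma\ge0$. Beyond $\tau_0+\delta$ we have $\Gamma\ge M$. By (4), the right side of (5) is thus at least $\frac12\|w\|^2$ for $\tau\le\tau_1$.

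For $\tau\ge\tau_1$, we also have $k-1\ge\lambda(\tau)\ge\delta\lambda'(\tau-\delta)\ge2M(\tau)$. As $\langle w,DWw\rangle\ge(1-M)\|w\|^2$, the right side of (5) is at least $\|w\|^2$.

Finally $\sigma\ge1$ and $\|w\|\ge\|v\|$, so $\langle v,DFv\rangle\ge\frac12\|v\|^2$ on the convex set $\mathcal Z$. Since $F(0)=0$, this is a round hidden structure.

**Step 4: global bounds.** Suppose $U=\nabla H$ for large $\|x\|$. There $q-H$ has zero radial derivative, so $q=H+\kappa(x/\|x\|)$ for a smooth function $\kappa$ on the sphere. For large $\|y\|$ we get $H(\psi(y))=\frac12\|y\|^2-\kappa(y/\|y\|)$. Hence $b=-\nabla[\kappa(y/\|y\|)]$ is homogeneous of degree $-1$.

Choose $\tau_2>\tau_1$ beyond which $\|Db\|\le\frac12$ and $m\le\frac12$. Keep $\lambda$ as above up to $\tau_2$. Then continue it smoothly, with $\lambda\ge0$ and $\lambda'\ge-\frac14$, so that it is eventually zero. Beyond $\tau_2$ we have $\Gamma\ge-\frac14$, so the right side of (5) is at least $\frac14\|w\|^2$.

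Now $\sigma$ is constant at infinity, so $\mathcal Z=\mathbb R^d$, the map $y\mapsto z$ is linear outside a compact set, and $DF$ is bounded. For large $\|x\|$, the map $\varphi$ is the product of $\sqrt{1+\kappa/H}$ and the local diffeomorphism $\sqrt{2H}\,x/\|x\|$, which is homogeneous of degree one. The Jacobians of $\varphi$ and of this homogeneous map differ by $O(\|x\|^{-2})$, and $D^2\varphi=O(\|x\|^{-1})$. So $D\varphi$, $(D\varphi)^{-1}$ and $D^2\varphi$ are bounded, and the structure is well-conditioned. ∎

### A.2 Deforming a field by small diffeomorphisms

Fix an open set $O\subseteq\mathbb R^d$. Write $V\rightsquigarrow V'$ if for every $\varepsilon>0$ there is a diffeomorphism $\varphi$ of $\mathbb R^d$, equal to the identity outside a compact subset of $O$, with

$$\sup\|\varphi-\mathrm{id}\|\le\varepsilon,\qquad\sup\|\varphi^*V-V'\|\le\varepsilon.$$

This relation is transitive. Given $V\rightsquigarrow V'\rightsquigarrow V''$, first choose $\varphi'$ for the second relation with tolerance $\varepsilon/2$. Then choose $\varphi$ for the first with tolerance $\varepsilon/(2\sup\|D\varphi'\|)$. The map $\varphi\circ\varphi'$ works, because

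$$(\varphi\circ\varphi')^*V-V''=\varphi'^*(\varphi^*V-V')+(\varphi'^*V'-V'').$$

Call a constant vector $\xi\ne0$ *admissible for $V$ on an open set $O'$* if there are fields $e_0,e_1,e_2$ on $O'$, all orthogonal to $\xi$, with

$$\langle V,e_0\rangle=1,\qquad\langle V,e_1\rangle=\langle V,e_2\rangle=0,\qquad C_V(e_1,e_2)=1. \tag{6}$$

**Lemma A.2 (one spiral).** *If $\xi$ is admissible for $V$ on $O'\subseteq O$ and $\gamma\in C_c^\infty(O')$, then $V\rightsquigarrow V+\gamma\xi$.*

*Proof.* Take $\chi\in C_c^\infty(O')$ equal to $1$ on the support of $\gamma$, and define

$$w(\theta,t)=\sqrt2\,(\chi e_1\cos t+\gamma e_2\sin t),\qquad p(\theta,t)=-\tfrac12\langle DVw,w\rangle.$$

Both vanish outside the support of $\chi$. With a dot denoting $\partial_t$, we have $\langle V,\dot w\rangle=0$ and $C_V(w,\dot w)=2\gamma$. Set

$$\varphi(\theta)=\theta+\varepsilon w(\theta,t)+\varepsilon^2p(\theta,t)\,e_0(\theta),\qquad t=\langle\xi,\theta\rangle/\varepsilon^2.$$

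The map $\varphi$ preserves each affine hyperplane orthogonal to $\xi$. On such a hyperplane $t$ is constant, so $\varphi-\mathrm{id}$ is $O(\varepsilon)$-Lipschitz there, uniformly over the hyperplanes. For small $\varepsilon$, it follows that $\varphi$ is a diffeomorphism of each hyperplane. It is therefore a bijection of $\mathbb R^d$ with invertible block triangular Jacobian, and hence a diffeomorphism.

Uniformly in $\theta$,

$$D\varphi=I+(\varepsilon^{-1}\dot w+\dot p\,e_0)\xi^\top+O(\varepsilon),\qquad V\circ\varphi=V+\varepsilon DVw+O(\varepsilon^2).$$

In the product $D\varphi^\top(V\circ\varphi)$, the term of order $\varepsilon^{-1}$ vanishes because $\langle V,\dot w\rangle=0$. What remains is

$$\varphi^*V=V+\big(\langle DVw,\dot w\rangle+\dot p\big)\xi+O(\varepsilon)=V+\tfrac12C_V(w,\dot w)\,\xi+O(\varepsilon)=V+\gamma\xi+O(\varepsilon).\qquad∎$$

**Lemma A.3 (following a path).** *Let $d\ge4$, and let $(V^s)_{s\in[0,1]}$ be a smooth family of fields, independent of $s$ outside a compact set $K\subset O$. If every $V^s$ is non-integrable at every point of $O$, then $V^0\rightsquigarrow V^1$.*

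*Proof.* Fix $s_0$, write $V=V^{s_0}$, and let $\theta\in K$. Choose two vectors in $V(\theta)^\perp$ on which $C_V$ is nonzero. Since $d\ge4$, some $\xi\ne0$ is orthogonal to both of them and to $V(\theta)$. Thus $\xi$ and $V(\theta)$ are independent, and $C_V$ is nonzero on $\{\xi,V(\theta)\}^\perp$. These two conditions are open in $\xi$, so they hold for every vector in some basis of $\mathbb R^d$.

For each such $\xi$, choose constant vectors $\bar e_0,\bar e_1,\bar e_2\perp\xi$ satisfying (6) at $\theta$. For a field $V'$, define

$$e_0=\bar e_0/\langle V',\bar e_0\rangle,\qquad e_i=\bar e_i-\langle V',\bar e_i\rangle e_0\quad(i=1,2),$$

and then divide $e_2$ by $C_{V'}(e_1,e_2)$. The denominators are nonzero near $\theta$ when $V'$ is $C^1$-close to $V$. So $\theta$ has a neighbourhood, relatively compact in $O$, on which the whole basis is admissible for every field sufficiently $C^1$-close to $V$.

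Cover $K$ by finitely many such neighbourhoods $O_i$, with bases $(\xi_{ij})_j$, and fix a subordinate partition of unity. For any $s,s'$, this gives a decomposition

$$V^{s'}-V^s=\sum_{i,j}\gamma_{ij}\xi_{ij},\qquad\gamma_{ij}\in C_c^\infty(O_i).$$

The number of terms is fixed, and each $\gamma_{ij}$ tends to zero in $C^1$ as $s,s'\to s_0$. Add the terms to $V^s$ one at a time. For $s,s'$ near $s_0$, all intermediate fields are close enough to $V$ for Lemma A.2 to apply. Transitivity gives $V^s\rightsquigarrow V^{s'}$. Compactness of $[0,1]$ and transitivity finish the proof. ∎

### A.3 Proofs for Section 3.1

**Proof of Proposition 3.2.** Consider the pairs $(v,J)\in\mathbb R^d\times\mathbb R^{d\times d}$ such that $v\ne0$ and the skew form of $J-J^\top$ vanishes on $v^\perp$. They form a submanifold $\Sigma$ of codimension $(d-1)(d-2)/2$, which exceeds $d$ when $d\ge5$.

Wherever $\chi(\theta)>0$, the value and Jacobian of the perturbed field at $\theta$ form an invertible affine function of $(a,A)$. By the parametric transversality theorem, for almost every $(a,A)$ this pair, as a function of $\theta$, is transverse to $\Sigma$. By the dimension count, it misses $\Sigma$. The same theorem makes $0$ a regular value of the field for almost every $(a,A)$, so the zeros are isolated. ∎

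**Proof of Theorem 3.3.** A strongly monotone $F$ has at most one zero, and that zero is strict. Both facts pass to $V=g^*F$, which proves necessity.

For sufficiency, translate and rescale so that $\theta_*=0$ and, for some $c>0$, the field $V_1=V$ satisfies the case $j=1$ of

$$\langle V_j(x),x\rangle>c\|x\|^2\qquad\text{for }0<\|x\|\le j. \tag{7}$$

Suppose $V_j$ satisfies (7) and is non-integrable at every $x\ne0$. By continuity there is $\delta\in(0,1)$ with $\langle V_j(x),x\rangle>0$ for $0<\|x\|\le j+\delta$. Choose an increasing diffeomorphism $\rho$ of $[0,\infty)$, equal to the identity outside $(j,j+2)$, with $\rho(j+1)=j+\delta$. The maps

$$\psi_s(x)=\big((1-s)\|x\|+s\rho(\|x\|)\big)\frac x{\|x\|},\qquad s\in[0,1],$$

are diffeomorphisms preserving each ray. The map $\psi_1$ sends the ball of radius $j+1$ onto that of radius $j+\delta$. Hence $\langle\psi_1^*V_j(x),x\rangle>0$ for $0<\|x\|\le j+1$.

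Choose a smooth function $a\ge1$, equal to $1$ outside $\{j-\frac14<\|x\|<j+2\}$. Take it so large on $\{j\le\|x\|\le j+1\}$ that $a\,\psi_1^*V_j$ satisfies (7) up to radius $j+1$. The fields

$$V^s=(1+s(a-1))\,\psi_s^*V_j$$

are non-integrable at every $x\ne0$. Apply Lemma A.3 to this family with $O=\{j-\frac12<\|x\|<j+3\}$. We obtain a diffeomorphism $\varphi_j$, supported in $O$, such that $\|\varphi_j-\mathrm{id}\|\le2^{-j}$ and $V_{j+1}=\varphi_j^*V_j$ is as close to $V^1$ as we wish.

The inequality (7) is strict, so it persists on the compact shell $j-\frac12\le\|x\|\le j+1$. For smaller $\|x\|$ we have $V_{j+1}=V_j$. Thus $V_{j+1}$ satisfies (7) up to radius $j+1$. As a pullback of $V_j$, it is again non-integrable at every $x\neq0$. This completes the induction.

Let $h_j=\varphi_1\circ\dots\circ\varphi_j$, so that $V_{j+1}=h_j^*V$. Since $h_j=h_{j-1}$ on $\{\|x\|\le j-\frac12\}$, the sequence is eventually constant on each ball. Its limit $h$ is therefore an injective local diffeomorphism. Also $\|h(x)-x\|\le\sum_j2^{-j}=1$, so $h$ is proper. Its image is both open and closed, and hence $h$ is a diffeomorphism of $\mathbb R^d$.

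The field $U=h^*V$ equals $V$ near $0$ and satisfies $\langle U(x),x\rangle\ge c\|x\|^2$ everywhere. Lemma A.1 gives a round hidden structure $(g,F)$ for $U$. Then $(g\circ h^{-1},F)$ is one for $V$. ∎

**Proof of Corollary 3.4.** The symmetric part of $DV$ is $\operatorname{diag}(\nabla^2_{xx}f,-\nabla^2_{yy}f)$. The skew part has rank $2\operatorname{rank}\nabla^2_{xy}f\ge4$. Restricting a skew form to a hyperplane lowers its rank by at most two. So Assumption 3.1 holds, and Theorem 3.3 applies.

The matrices of rank at most one form two submanifolds, each of codimension at least $(d_1-1)(d_2-1)$. This exceeds $d_1+d_2$ when $d_1,d_2\ge4$. By parametric transversality, $\nabla^2_{xy}f+B$ misses both for almost every $B$. ∎

**Proof of Corollary 3.5.** The zeros other than $\theta_*$ form a closed countable set. Let $\Theta$ consist of the points $\theta$ for which the segment $[\theta_*,\theta]$ misses this set. Then $\Theta$ is open and star-shaped, and its complement is a countable union of half-lines. Every nonempty open star-shaped subset of $\mathbb R^d$ is diffeomorphic to $\mathbb R^d$ (Gonnord and Tosel, 1998). Pull $V$ back by such a diffeomorphism and apply Theorem 3.3. ∎

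### A.4 Proofs for Section 4

**Proof of Proposition 4.1.** With this $P$, the flow (3) becomes $\dot z=-F(z)$. So $\|z(t)-z_*\|\le e^{-\mu t}\|z(0)-z_*\|$, and by roundness the trajectory stays in a compact subset of $\mathcal Z$.

Now suppose $\|z_t-z_*\|\le\|z_1-z_*\|$. The target $y_t=z_t-\eta F(z_t)$ satisfies

$$\|y_t-z_*\|\le\sqrt{1-\mu^2/L^2}\,\|z_t-z_*\|\le\Big(1-\frac{\mu^2}{2L^2}\Big)\|z_t-z_*\|.$$

Hence $y_t\in\mathcal Z$ and $\inf\ell_t=0$. The $\alpha$-descent condition gives $\|z_{t+1}-y_t\|\le\alpha\eta L\|z_t-z_*\|\le\frac{\mu^2}{4L^2}\|z_t-z_*\|$. Add the two bounds and use induction on $t$. ∎

**Proof of Theorem 4.2.** Statement 1 implies 2 by definition, and it implies 3 by Proposition 4.1.

*Each of 2 and 3 implies 4.* In case 2, let $X_0=(Dg)^{-1}(g-z_*)$. In case 3, let $X_0=PV$. In both cases $\theta_*$ is the only zero of $V$, it is strict, and $\langle V,X_0\rangle>0$ away from it. All trajectories of $-X_0$ converge to $\theta_*$. In case 2 this holds because $g$ maps them to segments of the convex set $\mathcal Z$.

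There is also a positive definite quadratic form in $\theta-\theta_*$ that strictly increases along $X_0$ in a punctured neighbourhood of $\theta_*$. Its matrix is $I$ in case 2, where $DX_0(\theta_*)=I$, and $P(\theta_*)^{-1}$ in case 3. Inside a small sublevel set of this form, interpolate between $X_0$ and $\theta-\theta_*$ with a cutoff. Both fields increase the form and have positive inner product with $V$. The resulting field $X$ therefore satisfies 4.

*4 implies 1.* For $\|\theta\|\ge R$, we have $\langle X,\theta\rangle=\langle X,V\rangle>0$. Interpolate between $X$ and $\theta$ on $R+1\le\|\theta\|\le R+2$, so that $X=\theta$ further out. Trajectories of $-X$ still enter the ball of radius $R$ and stay there, so 4 still holds. The flow $\Phi_t$ of $X$ now exists for all times.

Define $h(x)=\Phi_t(\theta_*+e^{-t}x)$ for large $t$. This does not depend on $t$, because $X=\theta-\theta_*$ near $\theta_*$. The map $h$ is an injective local diffeomorphism. It is onto because every trajectory of $-X$ converges to $\theta_*$. It satisfies $h(e^sx)=\Phi_s(h(x))$, and so $Dh(x)x=X(h(x))$. Thus $U=h^*V$ has a strict zero at $0$, and

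$$\langle U(x),x\rangle=\langle V,X\rangle(h(x))>0\qquad\text{for }x\ne0.$$

For large $\|x\|$ we have $\|h(x)\|\ge R+2$. There $h$ is homogeneous of degree one, and $U=\nabla H$ with $H=\frac12\|h\|^2$. Strictness near $0$, homogeneity at infinity and compactness in between give $\langle U(x),x\rangle\ge c\|x\|^2$. By Lemma A.1, $U$ has a well-conditioned hidden structure. By homogeneity, $Dh$, $(Dh)^{-1}$ and $D^2h$ are bounded, so $V$ has one too. ∎

### A.5 Proofs for Section 3.2

The allowed boundary values of an outward field form a convex set. Hence two outward fields that agree near $\partial S$ and are homotopic through outward fields are also homotopic by a homotopy that is constant near $\partial S$. Such a homotopy can be taken smooth.

**Lemma A.4.** *For $d\ge4$, there are exactly two homotopy classes of outward fields, and the field (2) is twisted.*

*Proof.* Identify $S$ with $\mathbb S^{d-1}\times[0,1]$ along the rays from $\theta_*$. Deform the boundary values to the radial ones and normalize. An outward field then becomes a loop, based at the identity, in the space $G$ of continuous self-maps of $\mathbb S^{d-1}$. The classes of outward fields are thus the elements of $\pi_1(G,\mathrm{id})$.

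Evaluation at a point is a fibration $G\to\mathbb S^{d-1}$ with fibre $\Omega^{d-1}\mathbb S^{d-1}$. For $d\ge4$ the base is 2-connected, so $\pi_1(G,\mathrm{id})\cong\pi_d(\mathbb S^{d-1})\cong\mathbb Z/2$. The field (2) comes from the generator of $\pi_1(SO(d))$. The $J$-homomorphism maps this generator to the nonzero element of the first stable homotopy group of spheres (Whitehead, 1942), so the loop is nontrivial. ∎

We use the following form of the pseudo-isotopy theorem.

**Theorem A.5 (Cerf, 1970).** *Let $N$ be a closed, simply connected smooth manifold of dimension at least five. The space of smooth functions $f:N\times[0,1]\to[0,1]$ with no critical points and with $f^{-1}(i)=N\times\{i\}$ for $i=0,1$ is path connected.*

**Proof of Theorem 3.7.** *Necessity.* Uniqueness and strictness follow as in Theorem 3.3. Take $X$ and $h$ from the proof of Theorem 4.2, and take $r$ so small that $X=\theta-\theta_*$ on $\|\theta-\theta_*\|\le r$. Then $X$ is outward on $S$. Its nonconstant orbits are the images of rays under $h$. So each enters $S$ once through the inner sphere and leaves once through the outer sphere.

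Let $f(\theta)\in[0,1]$ be the fraction of this crossing time that has elapsed at $\theta$. By transversality $f$ is smooth, and $\langle\nabla f,X\rangle>0$. Let $f_0$ be the function built in the same way from the field $\theta-\theta_*$. Since $S\cong\mathbb S^{d-1}\times[0,1]$ and $d-1\ge5$, Theorem A.5 joins $f$ to $f_0$ through functions whose gradients are outward fields.

Two outward fields with positive inner product are joined by a linear homotopy of outward fields. Therefore

$$V\simeq X\simeq\nabla f\simeq\nabla f_0\simeq\theta-\theta_*,$$

and $V$ is untwisted.

*Sufficiency.* We have $\langle V,\theta-\theta_*\rangle>0$ in a collar of $\partial S$, and at every point outside $S$ except $\theta_*$. Interpolate between $V$ and $\theta-\theta_*$ within the collar. This gives a field $V^1$ that equals $V$ outside a compact subset of the interior of $S$ and satisfies

$$\langle V^1(\theta),\theta-\theta_*\rangle>0\qquad\text{for all }\theta\ne\theta_*. \tag{8}$$

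Both $V^1$ and $V$ are homotopic to $\theta-\theta_*$ through outward fields. So there is a smooth family $V^s$ from $V^0=V$ to $V^1$, with no zeros in $S$, that equals $V$ outside a compact set $K\subset O$, where $O$ is the interior of $S$.

Choose $\chi\in C_c^\infty(O)$, nonnegative and positive on $K$, and put

$$\widetilde V^s(\theta)=V^s(\theta)+s\chi(\theta)(a+A\theta).$$

For small $(a,A)$, these fields have no zeros in $S$, and $\widetilde V^1$ satisfies (8).

Since $d\ge6$, we have $(d-1)(d-2)/2>d+1$. Apply the argument of Proposition 3.2 in the variables $(s,\theta)$. It shows that for almost every small $(a,A)$, the field $\widetilde V^s$ is non-integrable wherever $s\chi(\theta)>0$. Where $s\chi(\theta)=0$, either $s=0$, or $\theta\notin K$ and $\nabla\chi(\theta)=0$. In both cases $\widetilde V^s$ has the same value and Jacobian at $\theta$ as $V$. Hence every $\widetilde V^s$ is non-integrable throughout $O$.

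By Lemma A.3, $V\rightsquigarrow\widetilde V^1$. The inequality (8) has a positive margin on the compact set $S$. So $\varphi^*V$ satisfies (8) for some diffeomorphism $\varphi$ supported in $O$. The field $\varphi^*V$ then satisfies Assumption 3.6 and statement 4 of Theorem 4.2, with $X=\theta-\theta_*$. It therefore has a well-conditioned hidden structure. Since $\varphi$ is the identity outside a compact set, $V$ has one as well. ∎
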